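# A Short Proof of the $\ell_\infty$ Rate for Bayesian Joint Estimation of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Gan, Yang, Narisetty and Liang (2019) on the spike and slab Lasso estimator of several precision matrices. The penalty stays within $O((\log p)/n)$ of a Lasso penalty, so perturbing one entry controls the gradient at weak and strong signals alike. No fixed point theorem or second-order optimality analysis is needed. We also show that the hypotheses of the theorem are incompatible under its published constants, and that its claim about class-specific zeros holds only for this reason. Our main argument does not use the incompatibility. Under satisfiable conditions, it gives the rate for a local mode with no assumption on signal strength, and for the global mode with one.

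## 1 Introduction

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix, which makes entrywise error bounds useful for learning the graph. On the penalized likelihood side, such bounds were obtained by Ravikumar et al. [7] under irrepresentability and by Loh and Wainwright [6] under a minimal signal condition. On the Bayesian side, Gan et al. [4] studied the posterior mode under the spike and slab Lasso prior [8].

Gan, Yang, Narisetty and Liang [5] extended this approach to $K$ related graphs. Their main result, Theorem 2, states that the constrained posterior mode is unique, has entrywise error $O(\sqrt{(\log p)/n})$, and vanishes wherever the truth does. Their proof separates strong from weak signals, constructs a candidate by Brouwer's theorem, and verifies optimality by a second-order expansion.

In this paper, we minimize over all matrices supported on the union of the true graphs, and compare the minimizer with a perturbation of one entry. This bounds the gradient on the whole support, and the rate follows from a matrix identity. We also identify and repair a conflict between two hypotheses of the theorem.

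Section 2 describes the estimator, and Section 3 states the results and compares them with earlier work. All proofs are in the Supplementary Material.

## 2 Method

For $k=1,\dots,K$, let $Y_{k,1},\dots,Y_{k,n}\in\mathbb R^p$, $p\ge2$, be i.i.d. with mean zero and covariance $\Sigma_k^0=(\Theta_k^0)^{-1}$. Write $S_k=(s_{k,ij})=n^{-1}\sum_lY_{k,l}Y_{k,l}^T$.

### 2.1 Bayesian Formulation

The prior of [5] acts on the groups $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$, $i<j$. The entries of a group are independent Laplace variables with a common scale, which is $v_1$ with probability $p_1$ and $v_0<v_1$ otherwise. Diagonal entries are exponential with rate $\tau>0$. The prior is raised to a power $\alpha\ge1$. Put

$$\lambda_0=\frac{\alpha}{nv_0},\qquad \lambda_1=\frac{\alpha}{nv_1},\qquad a=\frac1{v_0}-\frac1{v_1},\qquad R=\frac{1-p_1}{p_1}\Big(\frac{v_1}{v_0}\Big)^K .$$

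### 2.2 Parameter Estimation

Up to a constant, $2/n$ times the negative log posterior is

$$L(\boldsymbol\Theta)=\sum_{k=1}^K\Big\{\operatorname{tr}(S_k\Theta_k)-\log\det\Theta_k+\frac{2\alpha\tau}{n}\operatorname{tr}\Theta_k\Big\}+2\sum_{i<j}\phi(\|\boldsymbol\theta_{ij}\|_1),$$

where

$$\phi(t)=\lambda_1t-\frac\alpha n\log(1+Re^{-at}).\tag{2.1}$$

The estimator $\hat{\boldsymbol\Theta}$ minimizes $L$ over $\Omega=\{\boldsymbol\Theta:\Theta_k\succ0,\ \|\Theta_k\|_2\le B\text{ for all }k\}$. With $q=Re^{-at}/(1+Re^{-at})$, we have

$$\phi'(t)=(1-q)\lambda_1+q\lambda_0>0,\qquad \phi''(t)=-\frac{\alpha a^2}{n}q(1-q)\ge-\frac{\alpha}{4nv_0^2}.\tag{2.2}$$

We need the convexity result of [5], which we also reprove.

**Theorem 1** *The function $L$ is strictly convex on $\Omega$ whenever $B^2<2nv_0^2/(\alpha K)$.*

## 3 Theoretical Guarantees

**Notations:** Let $\rho=\sqrt{(\log p)/n}$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $|||\cdot|||_\infty$ for the largest absolute row sum. Let $\mathcal S_k^0$ be the support of $\Theta_k^0$, diagonal included, and let $\mathcal S=\bigcup_k\mathcal S_k^0$. Let $d$ be the largest size of a row of any $\mathcal S_k^0$, and $\bar d$ the largest size of a row of $\mathcal S$. For a common graph, $\bar d=d$. Define

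$$M_\Sigma=\max_k|||\Sigma_k^0|||_\infty,\qquad M_\Gamma=\max_k|||\{(\Sigma_k^0\otimes\Sigma_k^0)_{\mathcal S\mathcal S}\}^{-1}|||_\infty .$$

Submultiplicativity gives $M_\Gamma M_\Sigma^2\ge1$, for $\mathcal S$ or any other nonempty index set.

### 3.1 Conditions

Fix $\kappa_0>0$. Throughout, we assume (A.3) and one of (A.1) and (A.2), where $Y^{(j)}$ is any coordinate of any observation.

(A.1) Exponential tails: $\rho^2<\eta<1/4$ and $\mathbb E\exp\{\eta(Y^{(j)})^2\}\le U$. In this case set $C_1=\eta^{-1}(2+\kappa_0+\eta^{-1}U^2)$ and $\delta=2p^{-\kappa_0}$.

(A.2) Polynomial tails: $p\le\kappa_1n^{\kappa_2}$ and $\mathbb E|Y^{(j)}|^{4+4\kappa_2+\kappa_3}\le U$, with $\kappa_1,\kappa_2,\kappa_3>0$. In this case set $C_1=\sqrt{(V+1)(4+\kappa_0)}$, where $V=\max\operatorname{Var}(Y^{(i)}Y^{(j)})$, and $\delta=O(n^{-\kappa_3/8}+p^{-\kappa_0/2})$.

(A.3) Eigenvalues: the spectrum of each $\Theta_k^0$ lies in $[1/\xi_0,1/\xi_1]$.

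The tail conditions are those of Cai et al. [2], which [5] adopts. In print, [5] omits the square in (A.1) and has $\|\boldsymbol\Theta^0\|_\infty$ in place of $V$. Proposition 3 below covers that version too.

The remaining hypotheses of [5] are:

(i) $\max(3\lambda_1,\,2\alpha\tau/n)<C_3\rho$, $\ \lambda_0>C_4\rho$, and $\epsilon_2<R\le R(v_1/v_0)^2\le2p^{\epsilon_0/\alpha}$;

(ii) $M_0\max(d,\sqrt K)\,\rho\le1$;

(iii-a) $B>1/\xi_1+dC_5\rho$;

(iii-b) $B^2<2nv_0^2/(\alpha K)$;

(iv) $\alpha p^{\epsilon_0/\alpha}>KC_3^2\log p/(2\xi_1^2)$.

### 3.2 Estimation Accuracy

Let $C_3,\epsilon_2,\epsilon_0>0$ be arbitrary, and take

$$C_2=C_3+6M_\Sigma\sqrt{\epsilon_0},\quad C_*=2(C_1+C_2)M_\Gamma,\quad C_5=\frac{\bar d}{d}\,C_*,\quad M_0\ge5M_\Gamma M_\Sigma^3C_5,\tag{3.1}$$

$$C_4\ge(1+1/\epsilon_2)(C_1+2M_\Sigma^2C_*).\tag{3.2}$$

**Theorem 2** *With the constants (3.1)–(3.2), the following hold with probability greater than $1-K\delta$.*

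*(a) Under (i), (ii) and (iii-a), $L$ has a local minimizer $\tilde{\boldsymbol\Theta}$ in the interior of $\Omega$ that vanishes outside $\mathcal S$ and satisfies $\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_*\rho$.*

*(b) Under (i)–(iv), the minimizer $\hat{\boldsymbol\Theta}$ is unique,*

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_5\sqrt{\frac{\log p}{n}},$$

*and $\hat\Theta_k$ vanishes outside $\mathcal S_k^0$ for each $k$.*

*Part (b) also holds with the constants specified in [5].*

Part (b) is Theorem 2 of [5]. For a common graph, it is immediate from part (a) and Theorem 1. For differing graphs, these give everything except the zeros on $\mathcal S\setminus\mathcal S_k^0$. For those zeros, and for the original constants, we use Proposition 3.

### 3.3 Compatibility and Sparsity Structure Recovery

Condition (iii-b) forces $\alpha$ to be large, while the last inequality in (i) forces it to be small.

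**Proposition 3** *If $C_4\ge(1+1/\epsilon_2)C_3$ and $C_4^2\ge2\epsilon_0M_\Sigma^2$, then (i), (iii-a) and (iii-b) cannot all hold. For every $C_1>0$, this applies to the constants of [5] and to (3.1)–(3.2).*

Thus the published theorem is true, but vacuously. For the class-specific zeros, this cannot be avoided by changing the constants while keeping $C_3$ small: a strong edge in one class lowers the penalty on that edge in every class.

**Proposition 4** *Let the data be Gaussian, with $K=2$ and $p$ even. Let $\Theta_1^0$ be block diagonal with blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, and let $\Theta_2^0=I$. Fix $p$ and any positive constants with $C_3\le1$ and $C_4>C_3$. If (i)–(iv) hold along a sequence $n\to\infty$, then the probability of the conclusion of Theorem 2(b) has limit superior at most*

$$\mathbb P\big(|N(0,1)|\le\sqrt{\log p}\,\big)^{p/2},$$

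*which tends to $0$ as $p\to\infty$.*

The other conclusions survive in two non-vacuous forms. One is Theorem 2(a), which omits (iii-b). The other keeps all the conditions and frees $C_4$ from its dependence on $\epsilon_0$.

**Theorem 5** *Keep (3.1), and replace $C_*$ in (3.2) by $C_\circ=2(C_1+C_3)M_\Gamma$. Assume (i), (ii), (iii-a), (iii-b) and*

$$\text{(v)}\qquad\min_{(i,j)\in\mathcal S,\ i\ne j}\ \max_k|\theta^0_{k,ij}|\ge\Big(C_*+\frac{\epsilon_0}{C_4-C_3}\Big)\rho .$$

*Then, with probability greater than $1-K\delta$, the minimizer is unique, $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_\circ\rho$, and $\{(i,j):\hat{\boldsymbol\theta}_{ij}\ne\mathbf 0\}=\mathcal S$.*

*Moreover, if $\epsilon_0$ is large enough in terms of $K,\xi_1,C_3,C_4,\epsilon_2$, then (i)–(iv) can be met for every $n$ satisfying (ii).*

**Remark.** Condition (v) has the form of the signal condition in Theorem 3 of [5]. It follows from (ii) if $M_0$ may depend on the smallest group signal. We do not know whether it can be removed from the error bound for the global mode, with compatible hypotheses and constants like those above.

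### 3.4 Comparisons with Existing Works

The closest proofs are those of [5] and its single-graph predecessor [4]. Our proof does without the strong signal set $\mathcal B$ of [5], its fixed point map, its decay estimate for $\phi''$, its three imported matrix estimates, and condition (iv). It also avoids a gap: display (1.4) of the supplement of [5] drops the first-order contribution of the nonzero entries outside $\mathcal B$. Related estimators are studied by Yang et al. [10] and Arenaza et al. [1]. We make no claim about the hypotheses of [1, 4, 10].

Our ingredients have precedents. Solving a restricted problem and then checking the remaining coordinates is the primal-dual witness method [9, 7, 6]. The perturbation in Step 2 adapts the threshold level of Zhang and Zhang [11] from least squares to the log-determinant loss; see [8] for its spike and slab form. Step 3 follows the sparsity argument of Fan and Li [3]. Lemma 6 is a variant of an estimate that [7] proves by Brouwer's theorem, for which we use the standard continuity method. Convexity under a spectral constraint goes back to [6], and Lemma 7 to [2].

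---

# Supplementary Material

## 1 Proofs of the Main Results

Let $\mathcal P$ be the set of positive definite matrices that vanish outside $\mathcal S$. For $A\succ0$, the function $\operatorname{tr}(A\Theta)-\log\det\Theta$ has compact sublevel sets in $\mathcal P$, since it diverges when an eigenvalue of $\Theta$ tends to $0$ or $\infty$.

### 1.1 Proof of Theorem 1

Restrict $L$ to a segment $\boldsymbol\Theta+u\boldsymbol D$ in $\Omega$, with $\boldsymbol D\neq\mathbf 0$. Each function $u\mapsto\|\boldsymbol\theta_{ij}+u\boldsymbol D_{ij}\|_1$ is convex and piecewise linear, with squared slope at most $K\|\boldsymbol D_{ij}\|_2^2$. By (2.2), $\phi''>-1/(2KB^2)$. Hence, away from finitely many kinks,

$$\frac{d^2L}{du^2}\ge\Big(\frac1{B^2}-\frac1{2B^2}\Big)\sum_k\|D_k\|_F^2>0 .$$

At each kink the derivative jumps upward, because $\phi'>0$. ∎

### 1.2 Proof of Theorem 2

We work on the event $\max_k\|S_k-\Sigma_k^0\|_\infty\le C_1\rho$, which has probability greater than $1-K\delta$ by Lemma 7. Put $\mu=(C_1+C_2)\rho$ and $r=2M_\Gamma\mu=C_*\rho$. By (ii), (3.1) and $M_\Gamma M_\Sigma^2\ge1$,

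$$4\bar dM_\Gamma M_\Sigma^3\,r<1,\qquad\text{and hence}\qquad\mu\le M_\Sigma.\tag{S.1}$$

Let $\tilde{\boldsymbol\Theta}$ be any global minimizer of $L$ over $\mathcal P^K$, with no spectral constraint. One exists because $S_k+(2\alpha\tau/n)I\succ0$ and $\phi$ is bounded below. Write $\tilde\Sigma_k=\tilde\Theta_k^{-1}$.

**Step 1. The penalty is nearly a Lasso penalty.** By (i), $v_1/v_0>3C_4/C_3\ge3(1+1/\epsilon_2)$. Therefore

$$1+R<(1+1/\epsilon_2)R<\tfrac12R(v_1/v_0)^2\le p^{\epsilon_0/\alpha}.$$

The term subtracted in (2.1) thus lies in $[0,\epsilon_0\rho^2]$, and so

$$\phi(t')-\phi(t)\le\lambda_1|t'-t|+\epsilon_0\rho^2\qquad\text{for all }t,t'\ge0.\tag{S.2}$$

**Step 2. Perturb one entry.** Fix $k$ and drop it from the notation. Stationarity in a diagonal entry gives $\tilde\sigma_{ii}=s_{ii}+2\alpha\tau/n$. Hence $|\tilde\sigma_{ii}-\sigma^0_{ii}|\le(C_1+C_3)\rho\le\mu$, and $\tilde\sigma_{ii}\le2M_\Sigma$.

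For $(i,j)\in\mathcal S$ with $i\ne j$, add $tH$ to $\tilde\Theta$, where

$$H=e_ie_j^T+e_je_i^T,\qquad t=\pm\frac{\sqrt{\epsilon_0}\,\rho}{2M_\Sigma}.$$

The nonzero eigenvalues of $\tilde\Sigma H$ are $x_\pm=\tilde\sigma_{ij}\pm\sqrt{\tilde\sigma_{ii}\tilde\sigma_{jj}}$, and $x_+^2+x_-^2\le16M_\Sigma^2$. By (S.1), $|tx_\pm|\le2\sqrt{\epsilon_0}\,\rho\le1/3$. So the perturbed matrix lies in $\mathcal P$, and its determinant is $(1+tx_+)(1+tx_-)\det\tilde\Theta$.

Minimality, (S.2) and the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$ give

$$0\le2t(s_{ij}-\tilde\sigma_{ij})+16M_\Sigma^2t^2+2\lambda_1|t|+2\epsilon_0\rho^2 .$$

Since this holds for both signs of $t$,

$$|s_{ij}-\tilde\sigma_{ij}|\le\lambda_1+6M_\Sigma\sqrt{\epsilon_0}\,\rho\le C_2\rho .$$

Thus $|\tilde\sigma_{ij}-\sigma_{ij}^0|\le\mu$ on all of $\mathcal S$. Lemma 6 now yields, for every $k$,

$$\|\tilde\Theta_k-\Theta_k^0\|_\infty<r,\qquad\|\tilde\Sigma_k-\Sigma_k^0\|_\infty\le2M_\Sigma^2r.\tag{S.3}$$

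**Step 3. Release the entries outside $\mathcal S$.** By (S.3) and (iii-a),

$$\|\tilde\Theta_k\|_2\le1/\xi_1+\bar dr=1/\xi_1+dC_5\rho<B,$$

so $\tilde{\boldsymbol\Theta}$ is interior to $\Omega$. By (S.3), (3.2), (i) and (2.2),

$$\|S_k-\tilde\Sigma_k\|_\infty\le(C_1+2M_\Sigma^2C_*)\rho<\frac{R}{1+R}\lambda_0<\phi'(0).$$

By continuity, there is an $\ell_\infty$ ball $N\subset\Omega$ centered at $\tilde{\boldsymbol\Theta}$ on which

$$|s_{k,ij}-(\Theta_k^{-1})_{ij}|<\phi'(\|\boldsymbol\theta_{ij}\|_1)\qquad\text{for all }k\text{ and all }(i,j)\notin\mathcal S .$$

Given $\boldsymbol\Theta\in N$, multiply its entries outside $\mathcal S$ by $u\in[0,1]$ to obtain $\boldsymbol\Theta(u)\in N$. Then

$$\frac{d}{du}L(\boldsymbol\Theta(u))=\sum_k\sum_{(i,j)\notin\mathcal S}\Big[\{s_{k,ij}-(\Theta_k(u)^{-1})_{ij}\}\theta_{k,ij}+\phi'(u\|\boldsymbol\theta_{ij}\|_1)|\theta_{k,ij}|\Big]\ge0 .$$

As $\boldsymbol\Theta(0)\in\mathcal P^K$, we get $L(\boldsymbol\Theta)\ge L(\boldsymbol\Theta(0))\ge L(\tilde{\boldsymbol\Theta})$. This proves (a).

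Under (iii-b), Theorem 1 makes $\tilde{\boldsymbol\Theta}$ the unique minimizer over $\Omega$. This proves (b) apart from the zeros on $\mathcal S\setminus\mathcal S_k^0$. That clause, and (b) with the constants of [5], hold vacuously by Proposition 3. ∎

### 1.3 Proof of Proposition 3

Suppose the three conditions hold. Since $1/M_\Sigma\le\lambda_{\min}(\Theta_k^0)\le1/\xi_1<B$,

$$\frac1{M_\Sigma^2}<B^2<\frac{2nv_0^2}{\alpha}<\frac{2\alpha}{C_4^2\log p}.$$

Hence $\epsilon_0(\log p)/\alpha<2\epsilon_0M_\Sigma^2/C_4^2\le1$. Condition (i) then gives the contradiction

$$36\le9\epsilon_2(1+1/\epsilon_2)^2<R(v_1/v_0)^2\le2p^{\epsilon_0/\alpha}<2e .$$

The constants (3.1)–(3.2) satisfy $C_4>(1+1/\epsilon_2)C_2$, which implies both assumed inequalities. The constants of [5] are given in Theorem 4 of its supplement, with $M_\Gamma$ computed on its index set $\mathcal B$. They satisfy

$$C_2>C_3,\qquad C_4>2(1+1/\epsilon_2)C_2M_\Gamma M_\Sigma^2,\qquad\epsilon_0=(C_2-C_3)M_\Gamma(C_4-C_3).$$

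So $C_4>(1+1/\epsilon_2)C_3$ and $2\epsilon_0M_\Sigma^2<2C_2M_\Gamma M_\Sigma^2C_4<C_4^2$. ∎

### 1.4 Proof of Proposition 4

Under (i) with $C_4>C_3$, we have $a>(C_4-C_3)n\rho/\alpha$ and $\lambda_0R\le2\lambda_1p^{\epsilon_0/\alpha}$. Therefore

$$\phi'(t)\le\lambda_1+\lambda_0Re^{-at}\le3\lambda_1<C_3\rho\qquad\text{for }t\ge\frac{\epsilon_0\rho}{C_4-C_3}.\tag{S.4}$$

Suppose the conclusion of Theorem 2(b) holds. Then $\hat\Theta_2$ is diagonal and $\|\hat\Theta_2\|_2<B$. Each of the $p/2$ edges of the first graph has $\|\hat{\boldsymbol\theta}_{ij}\|_1\ge1/2-C_5\rho$. For large $n$, the first-order condition in $\theta_{2,ij}$ and (S.4) force

$$|s_{2,ij}|\le\phi'(\|\hat{\boldsymbol\theta}_{ij}\|_1)<\rho$$

on all these edges. The corresponding variables $\sqrt n\,s_{2,ij}$ are independent and asymptotically standard normal, which gives the bound. It tends to $0$ because $\mathbb P(|N(0,1)|>\sqrt{\log p})$ has order $(p\log p)^{-1/2}$. ∎

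### 1.5 Proof of Theorem 5

Steps 1 and 2 use $C_4$ only through $C_4\ge(1+1/\epsilon_2)C_3$, which still holds. So (S.3) remains valid. Together with (v), it shows that $\|\tilde{\boldsymbol\theta}_{ij}\|_1>\epsilon_0\rho/(C_4-C_3)$ for off-diagonal $(i,j)\in\mathcal S$.

The first-order conditions and (S.4) then give $|s_{k,ij}-\tilde\sigma_{k,ij}|\le C_3\rho$ on $\mathcal S$. Apply Lemma 6 again with $\mu=(C_1+C_3)\rho$ to obtain (S.3) with $r=C_\circ\rho$. Step 3, with $C_\circ$ in place of $C_*$, and Theorem 1 prove the first assertion.

For the second, choose

$$\lambda_0=2C_4\rho,\qquad\lambda_1=C_3\rho/4,\qquad\tau=1/v_1,\qquad B=2/\xi_1,$$

and choose $p_1$ so that $R=2\epsilon_2$. Condition (iii-a) holds because (ii) gives $dC_5\rho\le1/(5M_\Sigma)<1/\xi_1$. Condition (i) reduces to

$$64\epsilon_2C_4^2/C_3^2\le p^{\epsilon_0/\alpha}.\tag{S.5}$$

Take $\alpha=b\log p$ with $b=2+8KC_4^2/\xi_1^2$. Then (iv) holds, and so does (iii-b), since $2nv_0^2/(\alpha K)=b/(2KC_4^2)>B^2$. Finally, (S.5) holds once $\epsilon_0\ge b\log(64\epsilon_2C_4^2/C_3^2)$. ∎

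With $\alpha=1$ and fixed constants, the same choices satisfy (S.5) for all large $p$. Hence the hypotheses of Theorem 2(a) are also satisfiable.

## 2 Other Proofs

**Lemma 6** *Let $\mu>0$ and $r=2M_\Gamma\mu$ satisfy $4\bar dM_\Gamma M_\Sigma^3r<1$. If $\Theta\in\mathcal P$ and $|(\Theta^{-1}-\Sigma_k^0)_{ij}|\le\mu$ on $\mathcal S$, then*

$$\|\Theta-\Theta_k^0\|_\infty<r\qquad\text{and}\qquad\|\Theta^{-1}-\Sigma_k^0\|_\infty\le2M_\Sigma^2r.$$

**Proof** Write $\Sigma=\Sigma_k^0$ and $A_u=(1-u)\Sigma+u\Theta^{-1}\succ0$ for $u\in[0,1]$. Let $T_u$ minimize $\operatorname{tr}(A_uT)-\log\det T$ over $T\in\mathcal P$. The Hessian is positive definite, so $T_u$ is the unique matrix in $\mathcal P$ whose inverse agrees with $A_u$ on $\mathcal S$. It is continuous in $u$ by the implicit function theorem, and $T_0=\Theta_k^0$, $T_1=\Theta$.

Put $\Delta=T_u-\Theta_k^0$, $E=T_u^{-1}-\Sigma$, $x=\|\Delta\|_\infty$ and $y=\|E\|_\infty$. Then

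$$-E=\Sigma\Delta T_u^{-1}=\Sigma\Delta\Sigma+\Sigma\Delta E .$$

The matrix $\Delta$ is supported on $\mathcal S$, and $|E_{ij}|\le\mu$ there. Reading the identity first on all entries and then on $\mathcal S$ gives

$$y\le M_\Sigma^2x+\bar dM_\Sigma xy,\qquad x\le M_\Gamma(\mu+\bar dM_\Sigma xy).$$

Suppose $x\le r$. Since $\bar dM_\Sigma r<1/4$, the first inequality gives $y\le2M_\Sigma^2r$. The second then gives $x\le r/2+2\bar dM_\Gamma M_\Sigma^3r^2<r$. So the continuous function $x$ of $u$ starts at $0$ and never equals $r$. Both bounds therefore hold at $u=1$. ∎

**Lemma 7** *Under (A.1) or (A.2), $\mathbb P(\|S_k-\Sigma_k^0\|_\infty>C_1\rho)<\delta$ for each $k$.*

**Proof** Let $X=Y^{(i)}Y^{(j)}$.

Under (A.1), Cauchy–Schwarz gives $\mathbb Ee^{\eta|X|}\le U$. Since $e^{\pm\eta\rho X}\le1\pm\eta\rho X+\rho^2e^{\eta|X|}$, we have $\mathbb Ee^{\pm\eta\rho(X-\mathbb EX)}\le e^{U\rho^2}$. By Markov's inequality, each one-sided deviation has probability at most $p^{U-\eta C_1}\le p^{-2-\kappa_0}$. There are $p(p+1)<2p^2$ of them.

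Under (A.2), let $m=2+2\kappa_2+\kappa_3/2$, and clip $X$ to $[-T,T]$ with $T=\sqrt n/\log n$. No observed product changes unless some squared coordinate exceeds $T$, which has probability at most $npUT^{-m}=O(n^{-\kappa_3/8})$. Clipping moves the mean by at most $UT^{1-m}=o(\rho)$ and does not increase the variance. Since $T\rho\to0$, Bernstein's inequality bounds the deviation probability of each clipped entry by

$$2\exp\Big\{-\frac{(1-o(1))\,C_1^2\log p}{2V+o(1)}\Big\}\le2p^{-2-\kappa_0/2}$$

for large $n$. A union bound completes the proof. ∎
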